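\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,mathtools,mathrsfs}

\newenvironment{proofof}[1]{\par\medskip\noindent{\bfseries\upshape Proof of #1\ }}{\qed}

\newcommand{\X}{\mathscr{X}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\laws}{\mathscr{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\uE}{\overline{\mathrm{E}}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\Vert#2)}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{The Cost of General Inference in Imprecise Markov Chains Is Governed by Channel Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{General Inference in Imprecise Markov Chains}
\institute{}
\maketitle

\begin{abstract}
We determine the exponential cost of computing the upper expectation of an arbitrary function of $n$ successive states of a finite imprecise Markov chain under epistemic irrelevance. The function takes values in $[0,1]$ and is accessible only through evaluations. Backward recursion evaluates it on all $|\X|^n$ state sequences. We present a randomised algorithm that, for a fixed chain and $n\to\infty$, needs only $e^{nC+o(n)}$ evaluations, where $C$ is the Shannon capacity, per time step, of the set of compatible processes. We also prove that no algorithm has a smaller exponent in the worst case over functions and initial states. Both results hold for every additive error between $\exp(-n/\log^{12}n)$ and a constant below $1/2$, without convexity, closedness or ergodicity assumptions. The exponent $C$ is obtained from a one-step recursion, and it is strictly smaller than $\log|\X|$ for every chain that is not completely vacuous.
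\end{abstract}

\section{Introduction}

There are two standard ways to compute an expectation in a Markov chain. When the function of interest has a suitable structure, one uses a recursion. When it has none, one simulates the chain and takes an average. The second method applies to every bounded function, and the number of paths it needs does not depend on their length.

An \emph{imprecise Markov chain}~\cite{CHQ} replaces the transition matrix by a set $\T$ of such matrices. Under epistemic irrelevance, it consists of all processes whose transition probabilities stay in $\T$, however they depend on the past. The quantities to be computed are the extreme expectations over these processes. Here only the first of the two methods is well developed. T'Joens, Krak, De Bock and de Cooman~\cite{TKBC} gave a linear-time algorithm for a class of recursively decomposable functions, and related sum-product laws appear in~\cite{BEK}. For a general function of $n$ states from a state space $\X$, the method described in~\cite{TKBC} runs through all $|\X|^n$ sequences. It does so even when the chain is almost precise.

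We ask how much of this cost is unavoidable. The answer is given by one number. Regard the choice of a compatible process as the input of a communication channel, and the resulting path as its output. Let $C$ be the capacity of this channel per time step. We show that, for fixed $\T$, the optimal worst-case number of evaluations needed to approximate the upper expectation of a $[0,1]$-valued function is
\[
e^{nC+o(n)},
\]
for additive errors between $\exp(-n/\log^{12}n)$ and a constant below $1/2$. For example, consider a coin whose probability of heads may vary in $[0.45,0.55]$, depending on all previous tosses. Every deterministic method needs a constant fraction of the $2^n$ sequences. With randomisation, the optimal base is about $1.005$.

Monte Carlo estimation of lower expectations was studied by Troffaes~\cite{Tro} and by Decadt et al.~\cite{DCB}, with an emphasis on bias and consistency. Our problem is also a planning problem for a Markov decision process, for which sparse sampling~\cite{KMN}, adaptive tree search~\cite{GVM} and multilevel estimators~\cite{BJKK,Noise} are available. For the coin above, however, merely branching over the two extreme probabilities already costs $2^n$. To our knowledge, the optimal exponent for a given imprecise Markov chain has not been identified before. That capacity measures the randomness needed to simulate a channel output is due to Han and Verd\'u~\cite{HV}, and we use the channel simulation scheme of Li and El Gamal~\cite{LE}. The main difficulty is to optimise over history-dependent processes on such a thin sample, without overfitting and without increasing the exponent.

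The main text describes the algorithm and states the results. Their proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless indicated otherwise, and $a_+\coloneqq\max\{a,0\}$. For real functions $p$ and $g$ on a finite set, we write $\ip{p}{g}\coloneqq\sum_yp(y)g(y)$. The relative entropy of two probability mass functions is $\KL{p}{q}\coloneqq\sum_yp(y)\log(p(y)/q(y))$, with the usual conventions for zeros. Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\ip{p}{\log g}-\KL{p}{q}\leq\log\ip{q}{g}\quad\text{for all }g>0.
\end{equation}

We use three standard facts from information theory~\cite[Sections 11.6 and 13.1]{CT}. The first is Pinsker's inequality, $\KL{p}{q}\geq\frac12\|p-q\|_1^2$. The second is the Pythagorean inequality: if $q>0$ and $p^*$ minimises $\KL{\cdot}{q}$ over a compact convex set of mass functions, then every $p$ in that set satisfies
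\begin{equation}\label{eq:pyth}
\KL{p}{q}\geq\KL{p}{p^*}+\KL{p^*}{q}.
\end{equation}
The third is the redundancy--capacity theorem: for a non-empty set $\laws$ of mass functions on a finite set,
\begin{equation}\label{eq:redcap}
\min_Q\sup_{P\in\laws}\KL{P}{Q}=\sup_\mu\sum_P\mu(P)\KL{P}{P_\mu}.
\end{equation}
Here $\mu$ ranges over the finitely supported distributions on $\laws$, and $P_\mu\coloneqq\sum_P\mu(P)P$. The common value is the \emph{capacity} of $\laws$. The theorem is usually stated for finite $\laws$. The general case follows because the sublevel sets of $Q\mapsto\KL{P}{Q}$ are compact.

We also need the Azuma--Hoeffding inequality~\cite{Hoe}. Suppose that each of $m$ successive random variables lies in a fixed interval of length $a$. Then their sum exceeds the sum of their conditional means by $s$ or more with probability at most $\exp(-2s^2/(ma^2))$.

\section{Imprecise Markov chains and their capacity}\label{sec:imc}

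Let $\X$ be a finite state space with at least two elements. As in~\cite{TKBC}, the set $\T$ has separately specified rows. It is therefore given by a non-empty set $\T_x$ of mass functions on $\X$ for each $x\in\X$. Nothing else is assumed about these sets.

Given $X_1=x$, the possible laws of the next $n$ states $X_{2:n+1}$ form the set $\laws_x^n$ of all mass functions
\[
P(y_{1:n})=\prod_{k=1}^np_{y_{1:k-1}}(y_k),\qquad\text{where }p_{y_{1:k-1}}\in\T_{y_{k-1}}\text{ and }y_0\coloneqq x.
\]
A different row may be selected for every history. The \emph{upper expectation} of $f\colon\X^n\to\reals$ is
\[
\uE_x^n(f)\coloneqq\sup_{P\in\laws_x^n}\ip{P}{f}.
\]
Lower expectations follow by conjugacy. Unconditional upper expectations follow by maximising the mean of $x\mapsto\uE_x^n(f)$ over the initial models, which does not increase an approximation error. Because the selections for different histories do not constrain each other, we have the law of iterated upper expectations:
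\begin{equation}\label{eq:iterated}
\uE_x^{m+n}(f)=\uE_x^m\bigl(u\mapsto\uE_{u_m}^n(f(u\,\cdot))\bigr).
\end{equation}

The quantity that will determine the cost of inference is the capacity of $\laws_x^n$. We write
\[
c_n(x)\coloneqq\min_Q\sup_{P\in\laws_x^n}\KL{P}{Q}\qquad\text{and}\qquad\overline c_n\coloneqq\max_{x\in\X}c_n(x).
\]
This definition involves exponentially many variables, but $c_n$ can be computed one time step at a time. For $g\colon\X\to\reals$, let
\[
[Sg](x)\coloneqq\min_q\sup_{p\in\T_x}\bigl(\KL{p}{q}+\ip{p}{g}\bigr),
\]
where $q$ ranges over all mass functions on $\X$.

\begin{proposition}\label{prop:capacity}
With $c_0\coloneqq0$, we have $c_{n+1}=Sc_n$ for all $n\geq0$. The limit
\[
C\coloneqq\lim_{n\to\infty}\overline c_n/n=\inf_{n\geq1}\overline c_n/n
\]
exists, and $\min(Sg-g)\leq C\leq\max(Sg-g)$ for every $g\colon\X\to\reals$.
\end{proposition}

We call $C$ the \emph{capacity} of the imprecise Markov chain. It lies between $0$ and $\log|\X|$.

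\section{A recursive sampling algorithm}\label{sec:algorithm}

Fix $\T$, an initial state and an error $\delta$. The algorithm knows these, and can evaluate an otherwise unknown function $f\colon\X^n\to[0,1]$ on sequences of its choice. Applying~\eqref{eq:iterated} one step at a time uses every value of $f$. Before constructing a cheaper method, we describe the obstacle that it has to overcome.

With common random numbers, all compatible processes can be simulated together on a tree with roughly $e^{nC}$ leaves. We cannot simply maximise over this tree, because the transition probabilities would then be chosen after seeing the random numbers. We therefore work in rounds, and base each choice on earlier rounds only. A recursive computation with $\nu$ rounds has an overhead of about $\binom{n+\nu}{\nu}$, so we can afford only $\nu=o(n)$ rounds. This is fewer than one round per time step. To achieve it, we raise a lower approximation of the value function at a speed proportional to $\log(1+Kz)$, where $z$ is a sampled signal of the remaining gap and $K$ is large. The logarithm allows a weak signal to produce almost as much progress as a strong one, and this saves a factor $\log K$ in the number of rounds.

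Several ingredients are familiar: entropy-regularised maximisation~\cite{GSP}, a separate learner at every node~\cite{EKM}, and the logarithmic updates of portfolio selection~\cite{Cov}. The logarithmic saving was suggested by a similar trade-off in distributed computing~\cite{BCS}.

\vspace*{3pt}\noindent
\textbf{One tree for all processes.}
Choose a block length $\ell$, and let $A\coloneqq|\X|^\ell$ and $B\coloneqq\lceil n/\ell\rceil$. We regard $f$ as a function of $B$ blocks that ignores any surplus states. For each state $x$, let $Q_x$ attain the minimum in the definition of $c_\ell(x)$, and let $\mathscr K_x$ be the closed convex hull of $\laws_x^\ell$.

The set $\mathscr K_x$ lies in the simplex of mass functions on the support of $Q_x$. On this simplex, $\KL{\cdot}{Q_x}$ is continuous and convex, so it is at most $\overline c_\ell$ on $\mathscr K_x$. Triangulate the simplex so finely that this function varies by at most $1$ on each cell. Let $P_{x,1},\dots,P_{x,J}$ be the vertices of the cells that meet $\mathscr K_x$, with repetitions if necessary to make $J$ independent of $x$. Then $\KL{P_{x,j}}{Q_x}\leq\overline c_\ell+1$, and every element of $\mathscr K_x$ is a mixture of these vertices. Let $\Pi_x$ be the compact convex set of probability vectors $\pi\in\reals^J$ for which $\sum_j\pi(j)P_{x,j}\in\mathscr K_x$.

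A \emph{race} in state $x$ is the following experiment, taken from~\cite{LE}. Draw independent standard exponential variables $E_u$, one for each block $u$ in the support of $Q_x$. Let $U_j$ be the block that minimises $E_u/P_{x,j}(u)$. Let $r(u)$ be the rank of $u$ when the blocks are sorted by increasing $E_u/Q_x(u)$.

The nodes of our tree are sequences $v=((u_1,r_1),\dots,(u_m,r_m))$ of blocks and ranks, and the root is the empty sequence. The state of $v$ is the last entry of $u_m$, or the initial state if $v$ is the root. We write $\Pi_v$ for the corresponding set $\Pi_x$. Put
\[
R(v)\coloneqq r_1\cdots r_m\qquad\text{and}\qquad R^*\coloneqq e^{B(\overline c_\ell+3)}.
\]
If $R(v)>R^*$, then $v$ is a leaf with payoff $F(v)\coloneqq0$. Otherwise, if $m=B$, it is a leaf with payoff $F(v)\coloneqq f(u_1\cdots u_B)$. Every other node is an inner node, with $A^2$ children obtained by appending a block and a rank.

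A race in the state of an inner node $v$ selects $J$ children, not necessarily distinct: $\xi_j$ is obtained by appending $(U_j,r(U_j))$. For a real function $w$ on the nodes, boldface will denote the vector of means
\[
\mathbf w(v)\coloneqq\bigl(\E\,w(\xi_1),\dots,\E\,w(\xi_J)\bigr).
\]
These are finite sums whose coefficients depend only on $\T$, $\ell$ and the state of $v$. The \emph{value} $V$ equals $F$ on the leaves, and $V(v)\coloneqq\max_{\pi\in\Pi_v}\ip{\pi}{\mathbf V(v)}$ on inner nodes.

\begin{proposition}\label{prop:tree}
For initial state $x$, the value of the root differs from $\uE_x^n(f)$ by at most $\exp(-2B/\log^2A)$.
\end{proposition}

\vspace*{3pt}\noindent
\textbf{Raising a floor.}
A \emph{patch} consists of an inner node and all its descendants at most $H$ levels below it. Consider a patch with arbitrary real payoffs $F$ on its own leaves, and let $V$ be the corresponding value. Let $h(v)$ be the largest distance from $v$ to a descendant in the patch. We call $w$ a \emph{$\beta$-floor} if $V-\beta\leq w\leq V$ and
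\begin{equation}\label{eq:super}
w(v)\geq\max_{\pi\in\Pi_v}\ip{\pi}{\mathbf w(v)}\quad\text{at all inner nodes of the patch.}
\end{equation}
We now describe a \emph{pass}, which turns a $1$-floor into a $\frac14$-floor. Its parameters are a sample size $M$ and
\[
\kappa\coloneqq2\log J+3,\quad
\eta\coloneqq\frac{1}{8(\kappa+2)H},\quad
K\coloneqq\lfloor\eta^{-1/11}\rfloor,\quad
L\coloneqq\Bigl\lceil\frac{2}{\eta K\log K}\Bigr\rceil.
\]
We take $H$ so large that $K\geq64$. With $\pi_\circ$ the uniform probability vector in $\reals^J$, let
\begin{equation}\label{eq:phi}
\psi(z)\coloneqq\eta\log(1+Kz),\qquad
\Phi_v(y)\coloneqq\max_{\pi\in\Pi_v}\bigl(\ip{\pi}{y}-2\eta\KL{\pi}{\pi_\circ}\bigr).
\end{equation}

Given a function $w$ on the patch, a \emph{probe} at $v$ produces random numbers $Z_1(v),\dots,Z_K(v)$ in $[0,1]$, one per round. It can be stopped after any round. At a leaf, every $Z_k(v)$ equals $F(v)-w(v)$.\footnote{To keep the algorithm well defined in all cases, this difference is clipped to $[0,1]$ wherever it is used. Clipping never occurs in the accurate passes that we analyse.} At an inner node, we put $y_1\coloneqq\mathbf w(v)$, and round $k$ consists of three steps.
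\begin{enumerate}
\item Let $\pi_k$ be the unique maximiser in the definition of $\Phi_v(y_k)$.
\item Hold a fresh race. At each distinct node among $\xi_1,\dots,\xi_J$, run a fresh probe for $k$ rounds. Collect their last outputs in $z_k\coloneqq(Z_k(\xi_1),\dots,Z_k(\xi_J))$.
\item With $d_k\coloneqq(w(v)-\ip{\pi_k}{y_1})_+$, and applying $\psi$ componentwise, set
\[
Z_k(v)\coloneqq e^{-K^2d_k}\ip{\pi_k}{z_k}\qquad\text{and}\qquad y_{k+1}\coloneqq y_k+\psi(z_k).
\]
\end{enumerate}
The discount factor in the last step prevents a node from reporting room for improvement that exists only because $\pi_k$ leads to children with a lower $w$.

The pass starts from a $1$-floor $w_0$ and computes $w_1,\dots,w_L$. At a leaf,
\[
w_{t+1}(v)\coloneqq w_t(v)+K\psi\bigl(F(v)-w_t(v)\bigr).
\]
At an inner node, $w_{t+1}(v)$ is the average of $\Phi_v(y_{K+1})$ over $M$ independent probes at $v$, all using $w_t$. The output of the pass is $w_L+\kappa\eta h-\frac18$. We call the pass \emph{accurate} if each of its averages is within $\eta^2$ of its conditional mean given $F$ and $w_t$.

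\begin{proposition}\label{prop:pass}
An accurate pass that starts from a $1$-floor returns a $\frac14$-floor.
\end{proposition}

By rescaling, a pass also turns a $\beta$-floor into a $\beta/4$-floor. It handles $H$ levels of the tree in only $KL=O(H/\log H)$ successive rounds.

\vspace*{3pt}\noindent
\textbf{The complete algorithm.}
Take
\[
H\coloneqq\lceil\log^{12}n\rceil,\quad M\coloneqq\lceil n^2/\eta^4\rceil,\quad
\Lambda\coloneqq\lceil B/H\rceil,\quad I\coloneqq2\Lambda+\lceil\log_2(2/\delta)\rceil.
\]
For $b=1,\dots,\Lambda$, \emph{layer} $b$ consists of the patches rooted at depth $(\Lambda-b)H$. A leaf of such a patch is either a leaf of the whole tree or the root of a patch in layer $b-1$.

On every patch, we define the output of pass $0$ to be zero. For $i=1,\dots,I$, pass $i$ on a patch in layer $b$ is specified as follows. Its payoffs are the original ones at leaves of the whole tree, and the outputs of pass $i$ in layer $b-1$ at its other leaves. With $\gamma\coloneqq2^{2b-i-2}$, it starts from the output of pass $i-1$ minus $\gamma$, which it treats as a $9\gamma$-floor. The algorithm returns the output of pass $I$ at the root.

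This defines numbers at all nodes, but most of them are never needed. The algorithm computes a number $w_t(v)$ only when it is requested, and stores it in case it is requested again.

\begin{theorem}\label{thm:upper}
Fix $\T$ and $\varepsilon>0$. There is a block length $\ell$ such that the following holds for all sufficiently large $n$, all $x\in\X$, all $\delta\in[\exp(-n/\log^{12}n),1]$ and all $f\colon\X^n\to[0,1]$. With probability at least $1-e^{-n}$, the algorithm returns a number within $\delta$ of $\uE_x^n(f)$. It always evaluates $f$ on at most $e^{n(C+\varepsilon)}$ sequences, and these are chosen independently of $f$.

The same bound holds for its number of elementary real operations, races, and maximisations of the form~\eqref{eq:phi}. The dimension of these maximisations does not depend on $n$.
\end{theorem}

No algorithm has a smaller exponent, even if it chooses its evaluations adaptively, has unlimited computing time, and only has to deal with events.

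\begin{theorem}\label{thm:lower}
Fix $\T$, $\varepsilon>0$ and $\delta\in(0,\frac12)$. For all sufficiently large $n$, there is an $x\in\X$ with the following property. Any randomised algorithm that, for every $f\colon\X^n\to\{0,1\}$, returns a number within $\delta$ of $\uE_x^n(f)$ with probability at least $\frac23$ must make at least $e^{n(C-\varepsilon)}$ evaluations in the worst case.
\end{theorem}

Let $N_n(\delta)$ be the least number of evaluations that suffices for error $\delta$ with probability at least $\frac23$, for all initial states and all $f\colon\X^n\to[0,1]$. The two theorems together give our main result.

\begin{corollary}\label{cor:main}
Fix $\T$ and $\delta<\frac12$. If $\exp(-n/\log^{12}n)\leq\delta_n\leq\delta$ for all large $n$, then
\[
\lim_{n\to\infty}\frac1n\log N_n(\delta_n)=C.
\]
\end{corollary}

\section{Special cases}

We now evaluate or bound the exponent for some common models.

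\vspace*{3pt}\noindent
\textbf{Precise and contaminated chains.}
Let $T$ be a transition matrix, and let $\T_x$ consist of all mixtures $(1-\alpha)T(x,\cdot)+\alpha p$ with $p$ arbitrary. In the definition of $S$, choose for $q$ the mixture in which $p$ is uniform. Joint convexity of relative entropy gives $C\leq\overline c_1\leq\alpha\log|\X|$. Hence $|\X|^{\alpha n+o(n)}$ evaluations suffice. For a precise chain we get $C=0$, in agreement with ordinary Monte Carlo.

\vspace*{3pt}\noindent
\textbf{Rows that do not depend on the state.}
If all the sets $\T_x$ are equal, Proposition~\ref{prop:capacity} shows that $C$ is the capacity of this common set. For a coin whose probability of heads lies in $[\frac12-\alpha,\frac12+\alpha]$, it is the capacity of a binary symmetric channel:
\[
C=(\tfrac12+\alpha)\log(1+2\alpha)+(\tfrac12-\alpha)\log(1-2\alpha)=2\alpha^2+O(\alpha^4).
\]
For $\alpha=0.05$, this gives $e^C\approx1.005$.

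Randomisation is essential here. Let $D$ be the set of sequences that a deterministic algorithm inspects when $f=0$. The algorithm cannot distinguish $0$ from the indicator of the complement of $D$. Since the fair coin is compatible with the model, this indicator has upper expectation at least $1-2^{-n}|D|$. Error $\delta$ therefore requires $|D|\geq(1-2\delta)2^n$.

\vspace*{3pt}\noindent
\textbf{Set-valued dynamics.}
Suppose that $\T_x$ contains all mass functions on a set $\Gamma_x\subseteq\X$, and no others. The supremum in the definition of $S$ is then attained at a degenerate mass function, and $[Sg](x)=\log\sum_{y\in\Gamma_x}e^{g(y)}$. So $e^{c_n(x)}$ is the number of possible sequences, and $e^C$ is the spectral radius of the graph of possible transitions. Enumerating the possible sequences has the optimal exponent in this case.

\vspace*{3pt}\noindent
\textbf{Vacuous chains.}
Call the chain \emph{vacuous} if $\sup_{p\in\T_x}p(y)=1$ for all $x,y\in\X$. These are the only chains for which running through all of $\X^n$ has the optimal exponent.

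\begin{proposition}\label{prop:vacuous}
$C=\log|\X|$ if and only if the chain is vacuous.
\end{proposition}

A single upper transition probability below one is thus enough for an exponential saving.

\section{Discussion}

The algorithm of~\cite{TKBC} is fast because of the structure of the function. Corollary~\ref{cor:main} describes what can be achieved, for a fixed chain, when no structure is available: the exponent of the cost is then exactly the capacity of the model. The range of admissible errors is wide enough to cover, after rescaling, functions whose range grows polynomially in $n$. It also gives small relative errors for upper probabilities as low as $e^{-\sqrt n}$. Since the sampled sequences do not depend on $f$, they can be generated once and used for many inferences.

The result is asymptotic. The number $J$ can be very large, the $o(n)$ term decays slowly relative to $n$, and we make no claim that the algorithm is practical with the parameters used here. The lower bound concerns access through evaluations, so it says nothing against algorithms that exploit a known formula for $f$.

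Two questions seem natural. The first is how the exponent changes when the error is $e^{-\rho n}$ for a fixed $\rho>0$, which is the relevant regime for exponentially rare events. The second is whether an algorithm with the same exponent can be made competitive at moderate horizons, perhaps by using a recursively decomposable approximation of $f$ to construct the first floor.

\begin{thebibliography}{99}

\bibitem{BCS}
Bar-Yehuda, R., Censor-Hillel, K., Schwartzman, G.: A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. arXiv:1602.03713 (2016)

\bibitem{BJKK}
Beck, C., Jentzen, A., Kleinberg, K., Kruse, T.: Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390 (2023)

\bibitem{Cov}
Cover, T.M.: Universal portfolios. Mathematical Finance \textbf{1}(1), 1--29 (1991)

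\bibitem{CT}
Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)

\bibitem{BEK}
De Bock, J., Erreygers, A., Krak, T.: Sum-product laws and efficient algorithms for imprecise Markov chains. In: Proceedings of UAI (2021)

\bibitem{CHQ}
de Cooman, G., Hermans, F., Quaeghebeur, E.: Imprecise Markov chains and their limit behavior. Probability in the Engineering and Informational Sciences \textbf{23}(4), 597--635 (2009)

\bibitem{DCB}
Decadt, A., de Cooman, G., De Bock, J.: Monte Carlo estimation for imprecise probabilities: basic properties. In: Proceedings of ISIPTA, PMLR \textbf{103}, 135--144 (2019)

\bibitem{EKM}
Even-Dar, E., Kakade, S.M., Mansour, Y.: Online Markov decision processes. Mathematics of Operations Research \textbf{34}(3), 726--736 (2009)

\bibitem{GSP}
Geist, M., Scherrer, B., Pietquin, O.: A theory of regularized Markov decision processes. In: Proceedings of ICML (2019)

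\bibitem{GVM}
Grill, J.-B., Valko, M., Munos, R.: Blazing the trails before beating the path: sample-efficient Monte-Carlo planning. In: Advances in Neural Information Processing Systems 29 (2016)

\bibitem{HV}
Han, T.S., Verd\'u, S.: Approximation theory of output statistics. IEEE Transactions on Information Theory \textbf{39}(3), 752--772 (1993)

\bibitem{Hoe}
Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association \textbf{58}, 13--30 (1963)

\bibitem{KMN}
Kearns, M., Mansour, Y., Ng, A.Y.: A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning \textbf{49}, 193--208 (2002)

\bibitem{LE}
Li, C.T., El Gamal, A.: Strong functional representation lemma and applications to coding theorems. IEEE Transactions on Information Theory \textbf{64}(11), 6967--6978 (2018)

\bibitem{TKBC}
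T'Joens, N., Krak, T., De Bock, J., de Cooman, G.: A recursive algorithm for computing inferences in imprecise Markov chains. In: Proceedings of ECSQARU (2019)

\bibitem{Tro}
Troffaes, M.C.M.: Imprecise Monte Carlo simulation and iterative importance sampling for the estimation of lower previsions. International Journal of Approximate Reasoning \textbf{101}, 31--48 (2018)

\bibitem{Noise}
When does noise make optimal planning easier? Preprint, arXiv:2612.32437 (2026)

\end{thebibliography}

\appendix
\section{Proofs}

\begin{proofof}{Proposition~\ref{prop:capacity}}
Decompose $P\in\laws_x^{n+1}$ into its first marginal $p$ and its continuations $P_y$, and decompose $Q$ likewise. The chain rule gives
\[
\KL{P}{Q}=\KL{p}{q}+\sum_yp(y)\KL{P_y}{Q_y}.
\]
The components $p\in\T_x$ and $P_y\in\laws_y^n$ can be chosen independently. Taking the supremum over $P$ therefore replaces each $\KL{P_y}{Q_y}$ by its supremum over $\laws_y^n$. These suprema are at least $c_n(y)$, and the $Q_y$ can be chosen to give equality for all $y$ simultaneously. Minimising over $q$ yields $c_{n+1}=Sc_n$.

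The operator $S$ is monotone and commutes with the addition of constants. Hence $c_{m+n}=S^mc_n\leq c_m+\overline c_n$. So $\overline c_n$ is subadditive, and Fekete's lemma gives the statement about the limit. Finally, if $a\leq Sg-g\leq a'$ for constants $a$ and $a'$, then $na\leq S^ng-g\leq na'$. Since $|S^ng-c_n|\leq\max|g|$, it follows that $a\leq C\leq a'$.
\end{proofof}

\medskip
The next lemma is a version of the basic estimate of Li and El Gamal~\cite{LE}. We include its short proof.

\begin{lemma}\label{lem:race}
In a race in state $x$, the block $U_j$ has law $P_{x,j}$, and $\E\log r(U_j)\leq\overline c_\ell+2$.
\end{lemma}
\begin{proof}
Write $P=P_{x,j}$ and $Q=Q_x$. The variables $E_u/P(u)$ are independent exponentials with rates $P(u)$. So $U_j$ has law $P$, and their minimum $m$ is a standard exponential that is independent of $U_j$. Given $m$ and $U_j=u$, we have $E_u=mP(u)$, and $E_{u'}-mP(u')$ is a standard exponential for each $u'\neq u$. The conditional probability that $u'$ is ranked before $u$ is therefore at most $Q(u')mP(u)/Q(u)$. Summing over $u'$ and averaging over $m$ gives $\E(r(U_j)\mid U_j=u)\leq1+P(u)/Q(u)$. By two applications of Jensen's inequality,
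\[
\E\log r(U_j)\leq\KL{P}{Q}+\sum_{u\colon P(u)>0}P(u)\log\Bigl(1+\frac{Q(u)}{P(u)}\Bigr)\leq\overline c_\ell+1+\log2,
\]
which is at most $\overline c_\ell+2$.\qed
\end{proof}

\begin{proofof}{Proposition~\ref{prop:tree}}
Consider the full tree of depth $B$, in which nodes with $R(v)>R^*$ are not made into leaves. By Lemma~\ref{lem:race}, the laws of the next block that arise from $\Pi_z$ in a state $z$ are exactly the elements of $\mathscr K_z$. A linear function has the same supremum on $\mathscr K_z$ as on $\laws_z^\ell$. Backward induction and~\eqref{eq:iterated} thus show that, with payoff $f$, the values in the full tree do not depend on the ranks, and that the root has value $\uE_x^n(f)$.

Since $R$ does not decrease along a branch, the value of our tree is that of the full tree with the payoff replaced by zero whenever $R>R^*$. The two root values therefore differ by at most the largest probability of $R>R^*$ at depth $B$, over all choices of a $\pi\in\Pi_v$ at each node. Under any such choice, the variables $\log r_m$ lie in $[0,\log A]$, and their conditional means are at most $\overline c_\ell+2$ by Lemma~\ref{lem:race}. The Azuma--Hoeffding inequality with $s=B$ completes the proof.
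\end{proofof}

\medskip
We turn to the analysis of a pass. The function $\Phi_v$ is convex and monotone, commutes with the addition of constants, and satisfies
\begin{equation}\label{eq:soft}
\max_{\pi\in\Pi_v}\ip{\pi}{y}-2\eta\log J\leq\Phi_v(y)\leq\max_{\pi\in\Pi_v}\ip{\pi}{y}.
\end{equation}
Our parameters satisfy $\eta K^{11}\leq1$ and $\eta L\leq1$. The following inequality holds for every realisation of a probe.

\begin{lemma}\label{lem:probe}
For a probe at an inner node $v$, let
\[
s\coloneqq\Phi_v(y_1),\quad G\coloneqq\Phi_v(y_{K+1})-s,\quad Y_k\coloneqq\ip{\pi_k}{z_k},\quad e_k\coloneqq(s-\ip{\pi_k}{y_1})_+.
\]
Then
\[
G+\eta K^2\sum_{k=1}^Ke_k\leq\sum_{k=1}^K\psi(Y_k)+\eta^2.
\]
\end{lemma}
\begin{proof}
Let $\pi_{K+1}$ be the maximiser at $y_{K+1}$, and put $m_k\coloneqq\|\pi_{k+1}-\pi_k\|_1$. Up to an additive constant, the objective that defines $\Phi_v(y_k)$ is $-2\eta\KL{\pi}{q}$, with $q$ proportional to $\exp(y_k/(2\eta))$. So~\eqref{eq:pyth} gives
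\[
\ip{\pi_{k+1}}{y_k}-2\eta\KL{\pi_{k+1}}{\pi_\circ}\leq\Phi_v(y_k)-2\eta\KL{\pi_{k+1}}{\pi_k}.
\]
Adding $\ip{\pi_{k+1}}{\psi(z_k)}$ to both sides, we find that
\[
\Phi_v(y_{k+1})-\Phi_v(y_k)\leq\ip{\pi_{k+1}}{\psi(z_k)}-2\eta\KL{\pi_{k+1}}{\pi_k}\leq\psi(Y_k)-\tfrac\eta2m_k^2.
\]
The last step uses one half of the relative entropy term in~\eqref{eq:gibbs}, with $g=1+Kz_k$, and the other half in Pinsker's inequality. Hence
\begin{equation}\label{eq:credit}
G\leq\sum_k\psi(Y_k)-\frac\eta2\sum_km_k^2.
\end{equation}

Next, $\ip{\pi_k}{y_k}\geq\Phi_v(y_k)\geq s+\ip{\pi_1}{y_k-y_1}$. Rearranging gives
\[
s-\ip{\pi_k}{y_1}\leq\ip{\pi_k-\pi_1}{y_k-y_1}.
\]
The entries of $y_k-y_1$ lie in $[0,\eta K^2]$, so $e_k\leq\eta K^2\sum_{k'}m_{k'}$. Consequently,
\[
\eta K^2\sum_ke_k-\frac\eta2\sum_km_k^2\leq\sum_k\Bigl(\eta^2K^5m_k-\frac\eta2m_k^2\Bigr)\leq\frac12\eta^3K^{11}\leq\eta^2.
\]
Together with~\eqref{eq:credit}, this proves the lemma.\qed
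\end{proof}

\begin{proofof}{Proposition~\ref{prop:pass}}
We first consider a leaf. Its gap $g=F-w_t$ starts in $[0,1]$ and is replaced by $g-K\psi(g)$ in each step. Since $K\psi(g)\leq\eta K^2g\leq g$, the gap is non-increasing and stays in $[0,1]$. As long as it exceeds $K^{-1/2}$, it decreases by at least $\frac12\eta K\log K$ per step. By the choice of $L$,
\begin{equation}\label{eq:leaf}
0\leq F-w_L\leq K^{-1/2}\leq\tfrac18\quad\text{at every leaf.}
\end{equation}

Now put $W\coloneqq V+2\eta h$. At inner nodes we have
\begin{equation}\label{eq:W}
\max_{\pi\in\Pi_v}\ip{\pi}{\mathbf W(v)}\leq W(v)-2\eta.
\end{equation}
We prove by induction on $t$ that
\begin{align}
w_t&\leq W&&\text{at all nodes,}\label{eq:invup}\\
w_t(v)&\geq\Phi_v(\mathbf w_t(v))-3t\eta^2&&\text{at inner nodes.}\label{eq:invlow}
\end{align}
For $t=0$, both follow from the definition of a floor and~\eqref{eq:soft}. Assume that they hold for $t$, and write $w=w_t$ and $w'=w_{t+1}$. The expectations below are over fresh probes, with $F$ and $w$ held fixed. In the notation of Lemma~\ref{lem:probe}, accuracy of the pass means that
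\begin{equation}\label{eq:accurate}
|w'(v)-s-\E G|\leq\eta^2\quad\text{at every inner node }v.
\end{equation}

\emph{Step 1: probes do not overstate the gap.} We claim that
\begin{equation}\label{eq:honest}
\E Z_k(v)\leq W(v)-w(v)+K^{-2}\quad\text{for all $v$ and $k$.}
\end{equation}
This is clear at the leaves. Suppose that it holds at the children of $v$. The vector $\pi_k$ is determined by the earlier rounds at $v$, whereas the race and the probes of round $k$ are fresh. Writing $\E_k$ for the expectation given those earlier rounds, and using~\eqref{eq:W}, we get
\begin{equation}\label{eq:Y}
\E_kY_k\leq W(v)-2\eta-\ip{\pi_k}{y_1}+K^{-2}.
\end{equation}
Let $g$ now denote the right-hand side of~\eqref{eq:honest}. By~\eqref{eq:invup}, $g\geq K^{-2}$. Therefore
\[
\E_kZ_k(v)\leq(g+d_k)e^{-K^2d_k}\leq g(1+K^2d_k)e^{-K^2d_k}\leq g.
\]
This proves~\eqref{eq:honest}, and with it~\eqref{eq:Y} at all inner nodes.

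\emph{Step 2: the upper bound is preserved.} At the leaves, we have already seen that $w'\leq F=W$. At an inner node, put $\Delta\coloneqq W(v)-2\eta-s$. This is non-negative by~\eqref{eq:soft}, \eqref{eq:W} and~\eqref{eq:invup}. From~\eqref{eq:Y} we obtain $\E Y_k\leq\Delta+\E e_k+K^{-2}$. We insert this into Lemma~\ref{lem:probe}, using $\psi(Y_k)\leq\eta KY_k$. The terms $\E e_k$ are absorbed by the left-hand side, and we are left with
\[
\E G\leq\eta K^2\Delta+\eta+\eta^2\leq\Delta+\eta+\eta^2.
\]
By~\eqref{eq:accurate}, $w'(v)\leq W(v)-\eta+2\eta^2\leq W(v)$.

\emph{Step 3: every node keeps up with its children.} Let $a(v)\coloneqq\sum_{k=1}^K\E\,\psi(Z_k(v))$. We claim that
\begin{equation}\label{eq:announce}
w'\leq w+a+(3t+2)\eta^2\quad\text{at all nodes.}
\end{equation}
At a leaf, $w'=w+a$. At an inner node, $\psi(Z_k(v))\geq\psi(Y_k)-\eta K^2d_k$ and $d_k\leq(w(v)-s)_++e_k$. Since $\eta K^3\leq1$, Lemma~\ref{lem:probe} gives
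\[
a(v)\geq\E G-\eta^2-(w(v)-s)_+.
\]
Combining this with~\eqref{eq:accurate} yields
\[
w'(v)-w(v)\leq a(v)+2\eta^2+(s-w(v))_+.
\]
The last term is at most $3t\eta^2$ by~\eqref{eq:invlow}, which proves~\eqref{eq:announce}.

By the construction of a probe, $\E y_{K+1}=\mathbf w(v)+\mathbf a(v)$. Using~\eqref{eq:accurate}, the convexity of $\Phi_v$, and~\eqref{eq:announce} at the children of $v$, we conclude that
\[
w'(v)\geq\Phi_v\bigl(\mathbf w(v)+\mathbf a(v)\bigr)-\eta^2\geq\Phi_v(\mathbf w'(v))-3(t+1)\eta^2.
\]
This completes the induction.

Finally, let $w^*\coloneqq w_L+\kappa\eta h-\frac18$ be the output. By~\eqref{eq:invup},
\[
w^*\leq V+(\kappa+2)\eta H-\tfrac18=V.
\]
By~\eqref{eq:soft}, \eqref{eq:invlow} and $\eta L\leq1$, we have $w_L(v)\geq\max_{\pi\in\Pi_v}\ip{\pi}{\mathbf w_L(v)}-\kappa\eta$ at inner nodes. Since $h$ decreases by at least one from a node to its children, $w^*$ satisfies~\eqref{eq:super}. At the leaves, $w^*\geq F-\frac14$ by~\eqref{eq:leaf}. Backward induction with~\eqref{eq:super} then gives $w^*\geq V-\frac14$ everywhere.
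\end{proofof}

\begin{proofof}{Theorem~\ref{thm:upper}}
By Proposition~\ref{prop:capacity}, we can choose $\ell$ such that
\begin{equation}\label{eq:ell}
\frac{\overline c_\ell+3+\log(1+\log A)}{\ell}\leq C+\frac\varepsilon2.
\end{equation}
From now on $\ell$, $A$ and $J$ are constants, and $V$ denotes the value on the whole tree. For the error analysis, we imagine that all passes are carried out at all nodes, with an independent random seed for each average. Computing only the requested numbers gives the same output.

\emph{Error.} Suppose that all passes are accurate. We show by induction on $i+b$ that the output of pass $i$ on a patch in layer $b$ satisfies~\eqref{eq:super} and lies between $V-2^{2b-i}$ and $V$. This holds for $i=0$, because $0\leq V\leq1$.

For $i\geq1$, let $\gamma=2^{2b-i-2}$. By the induction hypothesis, the payoffs used in pass $i$ lie between $V-\gamma$ and $V$. The same is then true of the value $V'$ that they induce on the patch. The output of pass $i-1$ lies between $V-8\gamma$ and $V$. After subtracting $\gamma$, it is therefore a $9\gamma$-floor for $V'$. By Proposition~\ref{prop:pass}, the new output satisfies~\eqref{eq:super} and lies between $V-\gamma-\frac94\gamma$ and $V$. Since $\frac{13}4\gamma\leq2^{2b-i}$, the induction is complete.

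At the root, the error with respect to $V$ is at most $2^{2\Lambda-I}\leq\delta/2$. For large $n$, the additional error in Proposition~\ref{prop:tree} is also at most $\delta/2$.

\emph{Probability of success.} In the rescaled units of a pass, $\Phi_v(y_{K+1})$ lies in $[s,s+\eta K^2]\subseteq[s,s+1]$. Conditionally on $F$ and $w_t$, an average is thus inaccurate with probability at most $2\exp(-2M\eta^4)\leq2e^{-2n^2}$. There are at most $2A^{2B}IL=e^{O(n)}$ averages. For large $n$, all of them are accurate with probability at least $1-e^{-n}$.

\emph{Cost.} The computation consists of two kinds of tasks, each located at a node $v$ and belonging to a pass $i$ in a layer $b$. A \emph{value task} computes $w_t(v)$, and we give it the label $(i+b,t,0)$. A \emph{probe task} runs $k\geq1$ rounds of a probe at $v$ using $w_t$, and we give it the label $(i+b,t,k)$. Labels are ordered lexicographically. We bound the number of tasks as if no values were stored, which can only increase it.

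There are two kinds of calls between tasks.
\begin{enumerate}
\item A probe task with label $(i+b,t,k)$ at an inner node calls, for each $k'\in\{1,\dots,k\}$, probe tasks with label $(i+b,t,k')$. These are located at the distinct children selected by a single race, which have distinct ranks.
\item Every other call is made by or to a value task. Such a call starts one of the $M$ probes of an average, requests a number $w_t$ at the node or at a child, or requests an output of the previous pass or of the layer below. It strictly decreases the label. A task makes at most $M'\coloneqq M+A^2+2$ calls of this kind.
\end{enumerate}
Which calls are made depends only on the races. In particular, the sequences on which $f$ is evaluated do not depend on $f$.

There are at most $\nu_0\coloneqq(I+\Lambda)(L+1)$ labels of value tasks, and at most $\nu\coloneqq\nu_0(K+1)$ labels in total. Our assumption on $\delta$ implies that $I+\Lambda=O(n/H)$. Moreover, $(L+1)(K+1)=O(H/\log H)$, $K=\Theta(\log^{12/11}n)$ and $\log M'=O(\log n)$. Hence
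\begin{equation}\label{eq:small}
\nu=O(n/\log\log n)=o(n)\qquad\text{and}\qquad\nu_0\log M'=o(n).
\end{equation}

Consider a chain of calls that starts from the initial task. Its labels do not increase, and its nodes never move towards the root. It contains at most $B$ calls of the first kind, because each of them increases the depth. It contains at most $\nu_0$ value tasks, and so at most $2\nu_0$ calls of the second kind. The number of possible sequences of labels is therefore at most
\[
\binom{B+2\nu_0+1+\nu}{\nu}=e^{o(n)}.
\]

Give a task at $v$ the weight $1/R(v)$, and fix a sequence of labels. A step of the first kind multiplies the total weight of the tasks reached by at most $\sum_{r=1}^A1/r\leq1+\log A$. A step of the second kind multiplies it by at most $M'$. By~\eqref{eq:small}, the total weight of all tasks is thus at most $(1+\log A)^Be^{o(n)}$. On the other hand, every node has $R(v)\leq AR^*$, so every task has weight at least $1/(AR^*)$. Using~\eqref{eq:ell}, the number of tasks is at most
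\[
AR^*(1+\log A)^Be^{o(n)}\leq e^{n(C+\varepsilon/2)+o(n)}.
\]
Apart from its calls, a task makes at most one evaluation of $f$, and polynomially many elementary operations, races and maximisations. For large $n$, all of these counts are therefore at most $e^{n(C+\varepsilon)}$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:lower}}
Put $\rho\coloneqq(1-2\delta)/12$ and $\varepsilon'\coloneqq\varepsilon/2$, and choose $\ell$ such that $\overline c_\ell/\ell\leq C+\rho\varepsilon'/2$. We prove a lower bound of $\frac14e^{n(C-\varepsilon')}$ for all large $n$ of the form $B\ell$. This implies the theorem, because a function may ignore its last few arguments.

Choose $x$ with $c_n(x)=\overline c_n\geq nC$. By~\eqref{eq:redcap}, there is a finitely supported $\mu$ on $\laws_x^n$ such that, if $P$ is drawn from $\mu$ and then $Y$ from $P$, the variable
\[
\iota\coloneqq\log\frac{P(Y)}{P_\mu(Y)}
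\]
has mean at least $nC-1$. We first show that $\iota$ is unlikely to be much smaller than this.

Let $Q$ be the law that generates each block from $Q_z$, where $z$ is the state preceding the block. For fixed $P$, the variable $\log(P(Y)/Q(Y))$ is a sum of $B$ terms, one per block. Their conditional means are at most $\overline c_\ell$. Their conditional variances are bounded by a constant $\sigma^2$ that depends only on $\T$ and $\ell$, because $p\log^2p$ is bounded on $[0,1]$ and each $Q_z$ is bounded away from zero on its support. The centred terms are martingale differences, so
\[
\E\Bigl(\log\frac{P(Y)}{Q(Y)}-B\overline c_\ell\Bigr)_+\leq\sigma\sqrt B.
\]
Since $Y$ has marginal law $P_\mu$, we also have
\[
\E\Bigl(\log\frac{Q(Y)}{P_\mu(Y)}\Bigr)_+\leq\E\frac{Q(Y)}{P_\mu(Y)}\leq1.
\]
It follows that $\E(\iota-B\overline c_\ell)_+\leq\sigma\sqrt B+1$, and therefore, for large $n$,
\[
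\E(B\overline c_\ell-\iota)_+\leq B\overline c_\ell-nC+\sigma\sqrt B+2\leq n\rho\varepsilon'.
\]
As $B\overline c_\ell\geq nC$, Markov's inequality shows that $\iota<n(C-\varepsilon')$ has probability at most $\rho$.

For $P$ in the support of $\mu$, define the event
\[
D_P\coloneqq\bigl\{y\in\X^n\colon P(y)>0\text{ and }P(y)\geq e^{n(C-\varepsilon')}P_\mu(y)\bigr\}.
\]
We have just shown that the $\mu$-mean of $1-P(D_P)$ is at most $\rho$. So, with $\mu$-probability at least $\frac{11}{12}$, we have $P(D_P)>2\delta$, in which case the indicator of $D_P$ has upper expectation greater than $2\delta$. On the other hand, Markov's inequality shows that any fixed $y$ belongs to $D_P$ with $\mu$-probability at most $e^{-n(C-\varepsilon')}$.

Now take an algorithm as in the statement that makes at most $N$ evaluations. Run it on $f=0$ and on the indicator of $D_P$, with the same random seed and with $P$ drawn independently from $\mu$. The two runs coincide unless the first one inspects an element of $D_P$. This has probability at most $Ne^{-n(C-\varepsilon')}$. The first output is at most $\delta$ with probability at least $\frac23$. The second exceeds $\delta$ with probability at least $\frac23-\frac1{12}$. The outputs therefore differ with probability at least $\frac14$, and so $N\geq\frac14e^{n(C-\varepsilon')}$.
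\end{proofof}

\begin{proofof}{Proposition~\ref{prop:vacuous}}
Let $m\coloneqq|\X|$. Choosing $q$ uniform shows that $c_1\leq\log m$. If the chain is vacuous, the closure of every $\T_x$ contains all degenerate mass functions. Then $\sup_{p\in\T_x}\KL{p}{q}\geq\max_y\log(1/q(y))\geq\log m$ for every $q$. So $c_1$ is identically $\log m$, and Proposition~\ref{prop:capacity} with $g=0$ gives $C=\log m$.

Otherwise, there are $x,y\in\X$ and $\alpha\in(0,1)$ such that $p(y)\leq\alpha$ for all $p\in\T_x$. Let $q$ be proportional to $\alpha$ at $y$ and to $1$ elsewhere. Then $p\leq(m-1+\alpha)q$ for all $p\in\T_x$, so $c_1(x)\leq\log(m-1+\alpha)<\log m$. Next, choose $q$ proportional to $e^{c_1}$ in the definition of $Sc_1$. This gives
\[
\overline c_2\leq\log\sum_{z\in\X}e^{c_1(z)}<2\log m,
\]
and hence $C\leq\overline c_2/2<\log m$.
\end{proofof}

\end{document}
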